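# The Consensus Trajectory of Networked Nonlinear Hamiltonian Negative-Imaginary Systems under Measurement Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the trajectory on which a network of lossless nonlinear negative-imaginary (NI) plants agrees when its relative measurements contain weak white noise. The network is undirected and connected, and has at least three analytic minimal Hamiltonian plants, not necessarily identical. Its links carry identical strictly proper output strictly negative-imaginary controllers without finite zeros. The link noises are independent and of equal intensity, with a covariance matched to the controller in the multivariable case. First, we prove that each plant is the parallel connection of a maximal linear part and a nonlinear remainder. Then, under growth conditions on the outputs and the closed-loop storage function, we prove that the network forgets its entire initial state except for the linear modes shared by all plants. If the storage function is positive definite, the outputs follow the free response of these modes, with a long-run mean-square error that vanishes with the noise. If it takes a negative value, consensus fails however weak the noise is. In particular, the common oscillation of identical pendulums, which persists without noise, is reduced to the noise level. For identical anharmonic oscillators that start in consensus at a linearly stable energy level, we also obtain the law of this decay.

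## 1. Introduction

Negative-imaginary (NI) systems theory (Lanzon and Petersen, 2008; Petersen and Lanzon, 2010) concerns plants whose inputs are forces and whose outputs are the corresponding positions. Ghallab et al. (2018) carried the theory over to nonlinear plants by means of the dissipation inequality $\dot V\le u^T\dot y$. Output strictly negative-imaginary (OSNI) controllers satisfy this inequality with a margin proportional to $|\dot y|^2$ (Bhowmick and Lanzon, 2019). They can therefore damp a plant without measuring its velocity.

Wang et al. (2015) used NI theory to obtain output consensus of identical linear plants, robustly against model uncertainty and square-integrable disturbances. Shi et al. (2021) obtained consensus of identical nonlinear NI plants under linear OSNI controllers. Heterogeneous plants and free body motion were treated in Shi et al. (2020, 2023). The common trajectory need not be constant in these results. In the example of Shi et al. (2021), four undamped pendulums end up swinging together.

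The nonlinear results leave two questions open: which trajectory do the plants agree on, and does it survive measurement errors? For identical linear plants the answers are simple. The control inputs sum to zero, so the average state follows the free dynamics whatever errors occur on the links. For nonlinear plants the average obeys no closed equation. Internal model principles show that synchronised plants must share some free dynamics (Wieland et al., 2011, 2013), but do not select a solution of these dynamics. The study of perturbed agreement trajectories by Barkai and Morărescu (2026) concerns linear plants.

This paper answers both questions for analytic minimal Hamiltonian plants and white link noise, in the setting of Assumptions I–III below. Such plants are lossless, so their free oscillations do not decay. We show that each of them has a canonical linear part, with a state $\psi(x)$ and matrices $(F,H)$. For $n\ge3$ identical plants, equally noisy links and a positive definite closed-loop storage function, the trajectory that remains under weak noise is

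$$y_*(t)=He^{Ft}\,\frac1n\sum_{i=1}^n\psi(x_i(0)).\tag{1}$$

A pendulum has no linear part, so that $y_*=0$. Thus agreement is robust, but only the linear part of the agreed motion is retained.

The closest earlier ideas come from statistical mechanics. Our noisy controller acts as a heat bath of the kind used by Eckmann et al. (1999). Linear stochastic Hamiltonian systems were related to NI theory by Vladimirov and Petersen (2018). Cuneo and Eckmann (2014) and Cuneo et al. (2018) verify Hörmander's condition for oscillator networks whose baths act on individual masses. Our noise produces only internal forces, and Hörmander's condition can fail; the main task is to identify this failure exactly. Once that is done, we follow Hairer (2005) in deducing ergodicity from a Gibbs measure of full support. That harmonic directions of a confining potential carry undamped oscillations of a gas goes back to Boltzmann. Carrapatoso et al. (2021) classify such modes for linear kinetic equations.

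Relative to Wang et al. (2015) and Shi et al. (2020, 2021, 2023), the contributions for the above class of networks are as follows: (a) a global decomposition of a nonlinear plant into a maximal linear part and a remainder (Theorem 2); (b) the limit law and the consensus trajectory for every initial state, for identical or heterogeneous plants (Theorem 3); (c) a converse showing that the closed-loop storage function must be nonnegative for consensus under weak noise (Theorem 3); (d) an exact condition under which internal forces can bring the network to rest (Theorem 4); (e) a decay law on stable energy levels for plants with one degree of freedom, which also allows unequal and correlated link noises (Theorem 5).

*Notation:* $|\cdot|$ is the Euclidean norm, $\mathbf e_k$ is the $k$-th unit vector, $\mathbf 1_n$ is the vector of ones and $\otimes$ is the Kronecker product. The transpose and conjugate transpose of $A$ are $A^T$ and $A^*$. Analytic means real analytic. The total variation distance is $\|\pi-\pi'\|=\sup_{\mathsf A}|\pi(\mathsf A)-\pi'(\mathsf A)|$.

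*Graph Theory Preliminaries:* The graph $\mathcal G$ is undirected and connected, with $n\ge3$ nodes and $l$ edges. Orient its edges arbitrarily and let $\mathcal Q=[q_{ei}]\in\mathbb R^{l\times n}$ be the incidence matrix. The Laplacian $\mathcal L_n=\mathcal Q^T\mathcal Q$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$.

## 2. Preliminaries

**Definition 1** (Ghallab et al., 2018; Shi et al., 2021). A system $\dot x=f(x,u)$, $y=h(x)$ is *nonlinear NI* if some positive definite $C^1$ function $V$ satisfies $\dot V\le u^T\dot y$ along all solutions.

**Definition 2** (Bhowmick and Lanzon, 2019). A square, stable, strictly proper transfer function $M(s)$ is *OSNI* if, for some $\delta>0$ and all real $\omega$,
$$j\omega[M(j\omega)-M(j\omega)^*]\ge2\delta\omega^2M(j\omega)^*M(j\omega).$$

Our plants are the input-output Hamiltonian systems (van der Schaft, 1982)

$$\dot x=J\nabla\big(V(x)-u^Th(x)\big),\qquad y=h(x),\tag{2}$$

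where $x\in\mathbb R^p$, $u,y\in\mathbb R^m$, and $J$ is constant, invertible and skew-symmetric. Write
$$\{a,b\}=\nabla a^TJ\nabla b,\qquad X_a=J\nabla a,\qquad Da=\{a,V\}.$$
Thus $D$ differentiates along the free motion. We have $X_ba=\{a,b\}$ and $[X_a,X_b]=X_{\{b,a\}}$, and $D$ is a derivation of the Poisson bracket. Skew-symmetry gives $\dot V=u^T\dot y$ along (2).

Let $\mathcal O$ be the Lie algebra generated under the Poisson bracket by the functions $D^\nu h_k$, $\nu\ge0$, $1\le k\le m$. Then $D\mathcal O\subseteq\mathcal O$.

**Assumption I.** The functions $V$ and $h$ are analytic, $h(0)=0$, and $V$ is positive definite and radially unbounded. The plant is *minimal*, in the sense that $\{X_a(x):a\in\mathcal O\}=\mathbb R^p$ for every $x$.

Such a plant is nonlinear NI. Minimality is the usual strong accessibility rank condition. It holds for every fully actuated mechanical system, because $h$ and $Dh$ are then the positions and velocities.

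**Assumption II.** The controller $M(s)=C(sI-A)^{-1}B$ is OSNI, and $(A,B,C)$ is a minimal realisation of order $p_c$. If its output vanishes on an interval, then so do its state and input.

Shi et al. (2021, Assumptions I and II) impose these requirements on their controllers too.

We use three known facts about a diffusion with smooth drift field $Z_0$, smooth noise fields $Z_1,\dots,Z_k$ and generator $\mathscr A=Z_0+\frac12\sum_{i\ge1}Z_i^2$.

**Theorem 1.**

i) (Khasminskii, 2012, Theorem 3.5, with Dynkin's formula.) On a Euclidean space, suppose $\mathscr AW\le c$ for a smooth radially unbounded $W$. Then solutions exist for all time, and $\mathbb EW(\xi(t))\le W(\xi(0))+ct$.

ii) (Ethier and Kurtz, 1986, Theorem 4.9.17.) In that case, a probability measure $\pi$ is invariant if $\int\mathscr A\phi\,d\pi=0$ for all smooth compactly supported $\phi$.

iii) (Hörmander's theorem; see Ichihara and Kunita, 1974.) On a manifold, let $\mathcal H$ be the smallest set of vector fields that contains the noise fields and is closed under smooth linear combinations, Lie brackets, and brackets with $Z_0$. If $\mathcal H$ spans every tangent space, then for $t>0$ the transition probabilities have densities that are jointly smooth in the initial and final points.

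## 3. A Decomposition Result for a Single Plant

In this section the plant (2) satisfies Assumption I. We repeatedly use one consequence of minimality: a function whose bracket with every element of $\mathcal O$ vanishes is constant.

### 3.1 State functions with linear dynamics

Let $\mathcal O'$ be the span of the brackets $\{a,b\}$ with $a,b\in\mathcal O$, and put
$$\mathcal D(x)=\{X_b(x):b\in\mathcal O'\}.$$
Let $\Lambda$ be the space of analytic functions $\varphi$ such that $\varphi(0)=0$ and $\{\varphi,a\}$ is constant for every $a\in\mathcal O$. By the Jacobi identity, it suffices to check this on the generators $D^\nu h_k$, and then $\{\varphi,b\}=0$ for all $b\in\mathcal O'$.

**Lemma 1.** The space $\Lambda$ has a finite dimension $r$. If the entries of $\psi:\mathbb R^p\to\mathbb R^r$ form a basis of $\Lambda$, then $d\psi(x)$ has rank $r$ and kernel $\mathcal D(x)$ at every $x$.

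*Proof.* If $\varphi\in\Lambda$ and $d\varphi(x)=0$ at one point, then all the constants $\{\varphi,a\}$ vanish, so $\varphi=0$. Hence $r\le p$ and $d\psi(x)$ has rank $r$. Its kernel contains $\mathcal D(x)$. It remains to prove that $\dim\mathcal D$ is constant and that $r\ge p-\dim\mathcal D(0)$.

Let $\mathcal B$ be a linear space with $\mathcal O'\subseteq\mathcal B\subseteq\mathcal O$, and put $\mathcal D_{\mathcal B}(x)=\{X_b(x):b\in\mathcal B\}$. We apply the classical argument of Nagano (1966). Take $a\in\mathcal O$ and $b\in\mathcal B$, and let $\phi_t$ be the local flow of $X_a$. The curve
$$t\mapsto d\phi_t(x)^{-1}X_b(\phi_t(x))$$
is analytic. Its derivatives at $t=0$ are $\operatorname{ad}_{X_a}^\nu X_b(x)\in\mathcal D_{\mathcal B}(x)$, so it stays in $\mathcal D_{\mathcal B}(x)$. Reversing time shows that $\dim\mathcal D_{\mathcal B}$ is constant along the flow. By minimality, compositions of such flows reach a neighbourhood of $x$. Therefore $\dim\mathcal D_{\mathcal B}$ is constant on $\mathbb R^p$.

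Taking $\mathcal B=\mathcal O'$ shows that $\dim\mathcal D$ is constant. Taking $\mathcal B=\mathcal O'+\mathbb Ra$ then gives, for $a\in\mathcal O$,

$$X_a(x)\in\mathcal D(x)\text{ for some }x\quad\Longrightarrow\quad X_a(0)\in\mathcal D(0).\tag{3}$$

Let $\alpha_0$ be a covector that annihilates $\mathcal D(0)$. Define a one-form $\alpha$ by
$$\alpha_x(X_a(x))=\alpha_0(X_a(0)),\qquad a\in\mathcal O.$$
It is well defined by (3) and minimality. It is analytic, as one sees in a local frame of fields $X_a$. Since every $\alpha(X_a)$ is constant,
$$d\alpha(X_a,X_b)=-\alpha([X_a,X_b])=-\alpha_0(X_{\{b,a\}}(0))=0.$$
Thus $\alpha=d\varphi$ for an analytic $\varphi$ with $\varphi(0)=0$. This function belongs to $\Lambda$, and $d\varphi(0)=\alpha_0$. Hence $r\ge p-\dim\mathcal D(0)$. ∎

### 3.2 Parallel decomposition of a Hamiltonian NI system

**Theorem 2.** Under Assumption I, there are a connected closed analytic submanifold $\mathcal N\ni0$ of $\mathbb R^p$ and an analytic diffeomorphism $x\mapsto(\psi,\eta)\in\mathbb R^r\times\mathcal N$, taking $0$ to $(0,0)$, with the following properties.

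i) The entries of $\psi$ form a basis of $\Lambda$, so $r=p-\dim\mathcal D(0)$. In these coordinates,

$$\begin{aligned}\dot\psi&=F(\psi-H^Tu),&\dot\eta&=f_0(\eta,u),\\ y&=H\psi+h(\eta),&V(x)&=\tfrac12|\psi|^2+V(\eta),\end{aligned}\tag{4}$$

where $F$ is invertible and skew-symmetric and $(H,F)$ is observable.

ii) Lebesgue measure becomes the product of Lebesgue measure on $\mathbb R^r$ and a smooth positive measure on $\mathcal N$.

iii) Suppose an analytic map $\varphi(x)$ with $\varphi(0)=0$ obeys a linear equation $\dot\varphi=F_1\varphi+G_1u$ along all solutions of (2). Then $\varphi$ is a linear function of $\psi$.

*Proof.* Let $\varphi,\varphi'\in\Lambda$ and $a\in\mathcal O$. The function $\{D\varphi,a\}=-\{\varphi,Da\}$ is constant, and $D\varphi(0)=0$ because $\nabla V(0)=0$. Hence $D\Lambda\subseteq\Lambda$. The Jacobi identity gives $\{\{\varphi,\varphi'\},a\}=0$, so $\{\varphi,\varphi'\}$ is constant. Consequently
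$$\beta(\varphi,\varphi')=\{\varphi,D\varphi'\}$$
is a real bilinear form on $\Lambda$. It is symmetric because $D\{\varphi,\varphi'\}=0$.

We show that $\beta$ is positive definite. Along an integral curve of $X_\varphi$, the first derivative of $V$ is $-D\varphi$ and the second is the constant $\beta(\varphi,\varphi)$. So $V$ is a polynomial in time along the curve. As $V$ is radially unbounded, $X_\varphi$ is complete. If $\beta(\varphi,\varphi)\le0$, this nonnegative polynomial is constant, and the curve is bounded. Each $a\in\mathcal O$ changes along the curve at the constant rate $\{a,\varphi\}$, which must then be zero. Hence $\varphi=0$.

Choose a basis $\psi$ of $\Lambda$, and write $D\psi=F\psi$ and $\Omega=[\{\psi_i,\psi_k\}]$. The matrix of $\beta$ is $\Omega F^T=F\Omega^T>0$. Thus $\Omega$ and $F$ are invertible, and
$$S:=\Omega^{-1}F=\Omega^{-1}(F\Omega^T)\Omega^{-T}$$
is symmetric and positive definite. After replacing $\psi$ by $S^{1/2}\psi$, we have $F=\Omega$.

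The complete fields $X_{\psi_k}$ commute. Let $\Phi_s$ be the time-one flow of $\sum_k(F^{-1}s)_kX_{\psi_k}$. This defines an analytic action of $\mathbb R^r$ with $\psi(\Phi_s(x))=\psi(x)+s$. Put $\mathcal N=\psi^{-1}(0)$. Then $(s,\eta)\mapsto\Phi_s(\eta)$ is an analytic diffeomorphism from $\mathbb R^r\times\mathcal N$ onto $\mathbb R^p$, and in particular $\mathcal N$ is connected. Hamiltonian flows preserve Lebesgue measure, which proves ii).

Define $H$ by $\{\psi,h_k\}=FH^T\mathbf e_k$. The function $V-\frac12|\psi|^2$ and the entries of $h-H\psi$ have zero bracket with $\psi$. They are therefore invariant under $\Phi_s$, and equal $V(\eta)$ and $h(\eta)$. Their Hamiltonian fields annihilate $\psi$ and commute with $\Phi_s$, so they are fields on $\mathcal N$ alone. This proves (4).

It follows that $D^\nu h-HF^\nu\psi$ depends only on $\eta$, and so

$$\{\psi,D^\nu h_k\}=F(F^T)^\nu H^T\mathbf e_k.\tag{5}$$

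If $HF^\nu s=0$ for all $\nu$, then $s^TF^{-1}\psi$ has zero bracket with $\mathcal O$ by (5), so $s=0$. Thus $(H,F)$ is observable.

For iii), the hypothesis says that $D\varphi=F_1\varphi$ and that each $\{\varphi,h_k\}$ is constant. The identity
$$\{\varphi,D^{\nu+1}h_k\}=D\{\varphi,D^\nu h_k\}-F_1\{\varphi,D^\nu h_k\}$$
shows inductively that all these brackets are constant. Hence the entries of $\varphi$ lie in $\Lambda$. ∎

We call the $\psi$-subsystem the *linear part* of the plant. The plant is *completely nonlinear* if $r=0$. Note that $r$ is always even.

## 4. Consensus of Networked NI Systems under Noise

### 4.1 A property of the OSNI controller

**Lemma 2.** Under Assumption II, the matrix
$$\mathcal P(s)=\begin{bmatrix}sI-A&-B\\C&0\end{bmatrix}$$
is invertible for every $s\in\mathbb C$, and $M(s)^{-1}=N_0+N_1s+N_2s^2$ with $N:=N_1+N_1^T>0$. Moreover, there is $Y=Y^T>0$ such that

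$$AY+YA^T=-BNB^T,\qquad B=-AYC^T.\tag{6}$$

*Proof.* A null vector $(z_0,v_0)$ of $\mathcal P(s)$ gives a state-input pair $e^{st}(z_0,v_0)$ with zero output. Assumption II, applied to its real and imaginary parts, shows that it vanishes. So $\det\mathcal P(s)$ is a nonzero constant, and the block $M(s)^{-1}$ of $\mathcal P(s)^{-1}$ is a polynomial.

By Definition 2, $sM(s)$ is positive real. So is its inverse $M(s)^{-1}/s$. Poles of a rational positive real matrix at zero and infinity are simple and have symmetric residues (Anderson and Vongpanitlerd, 1973). This gives the stated form of $M^{-1}$, with $N_0$ and $N_2$ symmetric. At $s=j\omega$ we obtain

$$j(M-M^*)=\omega MNM^*=\omega M^*NM.\tag{7}$$

Definition 2 now gives $N\ge2\delta I$.

Let $Y$ solve the first equation in (6). It is positive definite, since $A$ is Hurwitz and $(A,B)$ is controllable. Put
$$\tilde M(s)=-C(sI-A)^{-1}AYC^T=CYC^T-sC(sI-A)^{-1}YC^T.$$
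With $\mathcal R=(j\omega I-A)^{-1}$,
$$j(\tilde M-\tilde M^*)=\omega C(\mathcal RY+Y\mathcal R^*)C^T=\omega C\mathcal RBNB^T\mathcal R^*C^T=\omega MNM^*.$$
By (7), the stable strictly proper function $\tilde M-M$ is Hermitian on the imaginary axis. It therefore equals $(\tilde M-M)(-s)^T$, has no poles, and vanishes. Observability gives $B=-AYC^T$. ∎

### 4.2 A bracket property of the network

Place a plant (2) satisfying Assumption I, with data $(J_i,V_i,h_i)$, at each node of $\mathcal G$. The plants have the same number $m$ of inputs but may have different orders. Place a copy of the controller on each edge:

$$\begin{aligned}dz_e&=(Az_e+Bv_e)\,dt+\sqrt\theta\,BN^{1/2}dw_e,\\ v_e&=\sum_iq_{ei}y_i,\qquad u_i=\sum_eq_{ei}Cz_e.\end{aligned}\tag{8}$$

The $w_e$ are independent standard Wiener processes in $\mathbb R^m$. For $\theta=0$, this is the protocol $u=[\mathcal L_n\otimes M(s)]y$ of Shi et al. (2021). For $\theta>0$, each relative measurement $v_e$ contains white noise of intensity $\theta N$. When $m=1$, this only says that the links are equally noisy. When $m>1$, it also fixes the shape of the covariance.

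With $\xi=(x_1,\dots,x_n,z_1,\dots,z_l)$, the storage function of Shi et al. (2021) takes the form

$$W(\xi)=\sum_iV_i(x_i)+\sum_e\Big(\tfrac12z_e^TY^{-1}z_e-v_e^TCz_e\Big).$$

**Assumption III.** The functions $h_i$ grow at most polynomially, and $W(\xi)\ge c_1|\xi|^\alpha-c_2$ for some $c_1,c_2,\alpha>0$.

Since $M(0)=CYC^T$, completing the square gives

$$W=\sum_iV_i(x_i)-\tfrac12y^T[\mathcal L_n\otimes M(0)]y+\tfrac12\sum_e|Y^{-1/2}(z_e-YC^Tv_e)|^2.\tag{9}$$

For example, suppose $V_i(x)\ge c|x|^2$ and $|h_i(x)|\le c'|x|$ with $c,c'>0$. Then Assumption III holds and $W$ is positive definite whenever $M(0)$ is small enough.

Apply Theorem 2 to each plant. Let $\Psi$ be the stacked vector of the states of the linear parts, and put $\mathbf F=\operatorname{diag}(F_i)$, $\mathbf H=\operatorname{diag}(H_i)$ and $\mathbf Q=\mathcal Q\otimes I_m$. Define the space of *common linear modes* by

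$$\mathcal S=\bigcap_{\nu\ge0}\ker(\mathbf Q\mathbf H\mathbf F^\nu).$$

It consists of the states from which the free linear parts all produce the same output. Let $\Pi$ be the orthogonal projection onto $\mathcal S$. Since $\mathbf F$ is skew-symmetric and preserves $\mathcal S$, it commutes with $\Pi$. Also $\Pi\mathbf H^T\mathbf Q^T=0$. Every input with $\sum_iu_i=0$ lies in the range of $\mathbf Q^T$. For all such inputs, (4) therefore gives

$$\Pi\Psi(t)=e^{\mathbf Ft}\Pi\Psi(0).\tag{10}$$

Define $y_*$ by

$$\mathbf 1_n\otimes y_*(t)=\mathbf He^{\mathbf Ft}\Pi\Psi(0).\tag{11}$$

For identical plants, observability shows that $\mathcal S$ consists of the vectors with $n$ equal blocks. Then (11) becomes (1).

The rest of the state is
$$\chi=\big((I-\Pi)\Psi,\eta_1,\dots,\eta_n,z\big)\in\mathcal X:=\mathcal S^\perp\times\prod_i\mathcal N_i\times\mathbb R^{lp_c}.$$
Both $v$ and $y-\mathbf 1_n\otimes y_*$ are smooth functions of $\chi$ that vanish at $\chi=0$. Thus $\chi$ is itself a diffusion. We identify the connected manifold $\mathcal X$ with the invariant submanifold $\{\Pi\Psi=0\}$. By Theorem 2,

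$$W(\xi)=\tfrac12|\Pi\Psi|^2+W(\chi),\tag{12}$$

and Lebesgue measure is the product of Lebesgue measure on $\mathcal S$ and a smooth positive measure $\mu$ on $\mathcal X$.

The next lemma shows that (10) is the only obstruction to the spread of the noise.

**Lemma 3.** Under Assumptions I and II, with $n\ge3$ and $\theta>0$, the diffusion $\chi$ satisfies the condition of Theorem 1 iii) at every point of $\mathcal X$.

*Proof.* Write $h_{ik}$ for the entries of $h_i$, and use a subscript $i$ for the other objects associated with plant $i$. Put $Z_{ek}=\sum_iq_{ei}X_{h_{ik}}$. The drift is

$$Z_0=\sum_iX_{V_i}-\sum_{e,k}(Cz_e)_kZ_{ek}+\sum_e(Az_e+Bv_e)\cdot\partial_{z_e}.\tag{13}$$

*Step 1: the controller directions.* Fix $e$, and let $\mathcal T$ be the space of vectors $b\in\mathbb R^{p_c}$ with $b\cdot\partial_{z_e}\in\mathcal H$. It contains the range of $B$. We have

$$[b\cdot\partial_{z_e},Z_0]=Ab\cdot\partial_{z_e}-\sum_k(Cb)_kZ_{ek}.\tag{14}$$

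Hence $A(\mathcal T\cap\ker C)\subseteq\mathcal T$. Choose a matrix $L$ such that $A+LC$ vanishes on a complement of $\mathcal T\cap\ker C$ in $\mathcal T$. Then $(A+LC)\mathcal T\subseteq\mathcal T$.

If $\mathcal T\ne\mathbb R^{p_c}$, the pair $(A+LC,B)$ is uncontrollable. Some nonzero row vector $c$ and some $s\in\mathbb C$ then satisfy $c(sI-A-LC)=0$ and $cB=0$. This gives $[c,\,-cL]\mathcal P(s)=0$, contrary to Lemma 2. So $\mathcal H$ contains all controller directions. The matrix $C$ has full row rank by Lemma 2, so (14) also gives $Z_{ek}\in\mathcal H$.

*Step 2: differences of plant directions.* By Step 1 and (13), $Z_0-\sum_iX_{V_i}\in\mathcal H$. Hence $\mathcal H$ is closed under brackets with $\sum_iX_{V_i}$. Take repeated brackets of this field with $Z_{ek}$ and add the results along paths of $\mathcal G$. We obtain

$$X_{D_i^\nu h_{ik}}-X_{D_{i'}^\nu h_{i'k}}\in\mathcal H\qquad\text{for all }i,i',k,\nu.\tag{15}$$

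*Step 3: the nonlinear directions.* Fix $i$ and choose two further distinct nodes $i'$ and $i''$. Fields belonging to different plants commute. The bracket of a field (15) for $(i,i')$ with a field (15) for $(i,i'')$ is therefore $[X_a,X_b]$, where $a$ and $b$ are any two generators of $\mathcal O_i$. This field acts on plant $i$ alone. Further brackets with the fields (15) give $X_b\in\mathcal H$ for every $b\in\mathcal O_i'$. By Lemma 1, these fields span the tangent space of $\mathcal N_i$ everywhere.

*Step 4: the linear directions.* By (5) and (15), the $\Psi$-components of fields in $\mathcal H$ include the columns of $\mathbf F(\mathbf F^T)^\nu\mathbf H^T\mathbf Q^T$ for all $\nu\ge0$. These columns span $\mathbf F\mathcal S^\perp=\mathcal S^\perp$. Together with Steps 1 and 3, this gives the whole tangent space of $\mathcal X$. ∎

### 4.3 The consensus trajectory

**Theorem 3.** Consider $n\ge3$ plants (2) on an undirected connected graph under the protocol (8). Suppose Assumptions I–III hold, and let $y_*$ be given by (11).

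i) For every $\theta>0$ and every initial state, the solution exists for all time and satisfies (10). The law of $\chi(t)$ converges in total variation to the probability measure
$$\pi_\theta(d\chi)\propto e^{-W(\chi)/\theta}\mu(d\chi).$$
The limits
$$\varepsilon(\theta)=\lim_{T\to\infty}\frac1T\int_0^T\sum_i|y_i-y_*|^2dt,\qquad \varepsilon_d(\theta)=\lim_{T\to\infty}\frac1T\int_0^T\sum_e|v_e|^2dt$$
exist almost surely. They are finite constants that do not depend on the initial state.

ii) If $W$ is positive definite, then $\varepsilon(\theta)\to0$ as $\theta\to0$. If also $\nabla^2W(0)>0$, then $\varepsilon(\theta)=O(\theta)$.

iii) If $W$ takes a negative value, then $\liminf_{\theta\to0}\varepsilon_d(\theta)>0$.

*Proof.* *Step 1: invariance.* Let $\mathbf G=\operatorname{diag}(J_1,\dots,J_n,AY,\dots,AY)$. By (6), the drift of $\xi$ is $\mathbf G\nabla W$, and its noise covariance is $-\theta(\mathbf G+\mathbf G^T)$. Its generator is therefore

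$$\mathscr A\phi=-\theta e^{W/\theta}\operatorname{div}\big(e^{-W/\theta}\mathbf G^T\nabla\phi\big).\tag{16}$$

Since $\mathbf G+\mathbf G^T\le0$,

$$\mathscr AW\le c_0\theta,\qquad c_0=\tfrac l2\operatorname{tr}(Y^{-1}BNB^T).\tag{17}$$

Theorem 1 i) gives global existence. By Assumption III, $(1+|y|^2)e^{-W/\theta}$ is integrable. By (16) and Theorem 1 ii), the normalised measure $e^{-W/\theta}d\xi$ is invariant. According to (12), it is the product of a Gaussian measure on $\mathcal S$ and $\pi_\theta$. Thus $\pi_\theta$ is invariant for $\chi$, and both $y-\mathbf 1_n\otimes y_*$ and $v$ belong to $L^2(\pi_\theta)$.

*Step 2: convergence.* Let $\mathsf P_t$ be the transition kernel of $\chi$. By Lemma 3 and Theorem 1 iii), $\mathsf P_t(\chi,\cdot)$ is absolutely continuous with respect to $\pi_\theta$ for $t>0$. By Scheffé's lemma, it is continuous in $\chi$ in total variation.

Consider the stationary chain $\chi(0),\chi(1),\dots$ and a tail event $\mathsf E$. The Markov property gives
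$$\mathbb P(\mathsf E\mid\chi(0),\dots,\chi(k))=g_k(\chi(k)),$$
where $g_k=\mathsf P_1\tilde g_k$ for a measurable function $0\le\tilde g_k\le1$. The functions $g_k$ are therefore equicontinuous, and a subsequence converges pointwise to a continuous function $g$.

Martingale convergence gives $g_k(\chi(k))\to1_{\mathsf E}$ almost surely, so $\int g(1-g)\,d\pi_\theta=0$. As $\pi_\theta$ has full support and $\mathcal X$ is connected, $g\equiv0$ or $g\equiv1$. Since $\mathbb P(\mathsf E)=\int g_k\,d\pi_\theta$ for all $k$, every tail event has probability zero or one.

If $f$ is a probability density with respect to $\pi_\theta$, reverse martingale convergence now yields
$$\|(f\pi_\theta)\mathsf P_k-\pi_\theta\|\le\mathbb E\,\big|\mathbb E[f(\chi(0))\mid\chi(k),\chi(k+1),\dots]-1\big|\to0.$$
Apply this with $f\pi_\theta=\mathsf P_1(\chi,\cdot)$. The distance to $\pi_\theta$ is nonincreasing in time, so $\mathsf P_t(\chi,\cdot)\to\pi_\theta$ for every $\chi$.

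In particular, $\pi_\theta$ is the unique invariant probability measure and is ergodic. Birkhoff's theorem shows that the two time averages converge to the corresponding $\pi_\theta$-integrals for $\pi_\theta$-almost every initial state. Absolute continuity of $\mathsf P_1(\chi,\cdot)$ extends this to every initial state. This proves i).

*Step 3: weak noise.* Let $W_*=\min_{\mathcal X}W$, and let $\phi\ge0$ be continuous and $\pi_1$-integrable. For $a>0$ and $\theta\le1$,

$$\int_{W\ge W_*+a}\phi\,d\pi_\theta\le\frac{e^{a-a/\theta}\int\phi\,e^{W_*-W}d\mu}{e^{-a/(2\theta)}\,\mu\{W<W_*+a/2\}}=O(e^{-a/(2\theta)}).\tag{18}$$

As $\theta\to0$, all limit points of $\int\phi\,d\pi_\theta$ therefore lie between the extreme values of $\phi$ on the compact set $\{W=W_*\}$.

If $W$ is positive definite, this set is $\{0\}$, and so $\varepsilon(\theta)\to0$. If also $\nabla^2W(0)>0$, then in a chart at the origin $W$ lies between two positive multiples of $|\chi|^2$. In that chart $\sum_i|y_i-y_*|^2=O(|\chi|^2)$. Rescaling $\chi$ by $\sqrt\theta$ and using (18) gives $\varepsilon(\theta)=O(\theta)$.

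If $W$ takes a negative value, then $W_*<0$ by (12). But $v=0$ implies $W\ge0$. Thus $|v|^2$ has a positive minimum on $\{W=W_*\}$, which proves iii). ∎

**Remark 1.** Without noise, every free motion of identical plants is a possible consensus trajectory: start all plants at the same state, with $z=0$. Theorem 3 shows which part of such a motion persists under noise. The steady-state condition of Shi et al. (2021, Assumption IV) is not needed. The nonlinear parts of the plants may also differ from one another.

**Remark 2.** Part i) can fail for $n=2$. Two identical pendulums with $x_1(0)=-x_2(0)$ satisfy $x_1(t)=-x_2(t)$ for every realisation of the noise.

The noise can also be injected deliberately and then reduced to zero.

**Theorem 4.** Under the hypotheses of Theorem 3, suppose $W$ is positive definite. There is a piecewise constant intensity $\theta(t)\downarrow0$ such that, from every initial state, $\chi(t)\to0$ and $y_i(t)-y_*(t)\to0$ in probability. Consequently, some control law with $\sum_iu_i=0$ drives all plant states to zero in probability from every initial state if and only if $\mathcal S=\{0\}$.

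*Proof.* The map $\theta\mapsto\pi_\theta$ is continuous in total variation on $(0,\infty)$. We can therefore choose $1\ge\theta_k\downarrow0$ with $\delta_k:=\|\pi_{\theta_k}-\pi_{\theta_{k+1}}\|\to0$. Use $\theta_k$ on $[t_{k-1},t_k)$, where $t_0=0$ and the times are chosen inductively.

Given $t_{k-1}$, consider the compact set $\mathcal K_k=\{\chi:W(\chi)\le k(k+c_0t_{k-1})\}$. At intensity $\theta_k$, the continuous functions $\chi\mapsto\|\mathsf P_t(\chi,\cdot)-\pi_{\theta_k}\|$ decrease to zero. By Dini's theorem, they are at most $1/k$ on $\mathcal K_k$ at some time $t\ge1$. Set $t_k=t_{k-1}+t$.

If $k\ge W(\chi(0))$, then (17) and Markov's inequality give $\mathbb P(\chi(t_{k-1})\notin\mathcal K_k)\le1/k$. So the law of $\chi(t_k)$ is within $2/k$ of $\pi_{\theta_k}$. Throughout $[t_k,t_{k+1}]$, the law of $\chi(t)$ is then within $2/k+\delta_k$ of $\pi_{\theta_{k+1}}$. By (18), $\chi(t)\to0$ in probability, and hence so does $y_i(t)-y_*(t)$.

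If $\mathcal S=\{0\}$, then $\chi$ is the whole state. Otherwise, (10) shows that no input with zero sum can change $|\Pi\Psi|$. ∎

Under these hypotheses, identical completely nonlinear plants can thus be brought to rest using only relative measurements and internal forces. This is impossible for identical lossless linear plants.

### 4.4 The decay of a common oscillation

We now find the time scale of the effect for identical plants with one degree of freedom. Let $x=(y,\rho)$ and

$$\dot y=\rho/m_0,\qquad\dot\rho=-U'(y)+u,\qquad V=U(y)+\frac{\rho^2}{2m_0}.\tag{19}$$

Here $m_0>0$, and $U$ is analytic, radially unbounded and not quadratic, with $U(0)=0$ and $yU'(y)>0$ for $y\ne0$. This is (2) with $J=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$, and Assumption I holds. The bracket $\{Dh,D^2h\}=U''(y)/m_0^2$ is not constant, so $r<2$ by Lemma 1. As $r$ is even, the plant is completely nonlinear.

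In this subsection, $w=(w_1,\dots,w_l)$ may have any covariance matrix $\Sigma>0$ per unit time. Let $a_2,\dots,a_n$ be orthonormal eigenvectors of $\mathcal L_n$ for $\lambda_2,\dots,\lambda_n$. Put $b_k=\lambda_k^{-1/2}\mathcal Qa_k$ and $\sigma_k=b_k^T\Sigma b_k>0$. Define
$$G=\operatorname{diag}(J,AY),\qquad R=-\tfrac12(G+G^T)=\operatorname{diag}(0,\tfrac12BNB^T),$$
$$K_k(x)=\begin{bmatrix}U''(y)&0&-\sqrt{\lambda_k}\,C\\0&1/m_0&0\\-\sqrt{\lambda_k}\,C^T&0&Y^{-1}\end{bmatrix}.$$

Each level $V=E>0$ is a periodic orbit of the free plant. We write $\langle\cdot\rangle_E$ for the time average over it. The equations $\dot\zeta_k=GK_k\zeta_k$, $k=2,\dots,n$, are the linearised disagreement dynamics along this orbit. Call $E$ a *stable level* if they are all exponentially stable. The stable levels form an open set $\mathcal I$. For $E\in\mathcal I$, let $P_k$ be the periodic solution of
$$\dot P_k=GK_kP_k+P_kK_kG^T+2R,$$
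and set

$$\Gamma(E)=\frac1{2n}\sum_{k=2}^n\sigma_k\big\langle\operatorname{tr}(\dot K_kP_k)\big\rangle_E.\tag{20}$$

**Lemma 4.** Under Assumption II, $\Gamma(E)>0$ for every $E\in\mathcal I$. If $\lambda_nM(0)<U''(0)$, then all sufficiently small levels are stable.

*Proof.* Fix $k$ and omit it from the notation. We first show that, on any interval and for any continuous scalar function $g$,

$$\dot c=KGc+g(t)\mathbf e_1,\quad Rc\equiv0\qquad\Longrightarrow\qquad c\equiv0.\tag{21}$$

Indeed, $\zeta=Gc$ satisfies $\dot\zeta=GK\zeta$, apart from a forcing term in the momentum equation. Let a subscript $z$ denote the controller component. The condition $Rc=0$ gives $B^Tc_z=0$, and so by (6),
$$C\zeta_z=CAYc_z=-CYA^Tc_z=B^Tc_z=0.$$
By Assumption II, the controller state and the position component of $\zeta$ vanish. The position equation then makes the momentum vanish. As $G$ is invertible, (21) follows.

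With $\Theta$ the transition matrix of $GK$, we have $P(t)=2\int_{-\infty}^t\Theta(t,s)R\,\Theta(t,s)^Tds$. If $P(t)\hat c=0$, then $c(s)=\Theta(t,s)^T\hat c$ satisfies $Rc=0$ and $\dot c=-KG^Tc=KGc$ for $s\le t$. Thus $P>0$ by (21).

Put $\Delta=K-P^{-1}$. Then $\dot P=G\Delta P+P\Delta G^T$, which gives the free energy balance
$$\frac d{dt}\big[\operatorname{tr}(KP)-\log\det P\big]=\operatorname{tr}(\dot KP)-2\operatorname{tr}(R\Delta P\Delta).$$
Averaging shows that $\langle\operatorname{tr}(\dot KP)\rangle_E\ge0$, with equality only if $R\Delta\equiv0$.

Suppose $R\Delta\equiv0$. We have
$$\dot\Delta=\dot K+KG\Delta+\Delta(G^TP^{-1}-G\Delta).$$
For any solution of $\dot b=-(G^TP^{-1}-G\Delta)b$, the vector $c=\Delta b$ satisfies $Rc=0$ and $\dot c=KGc+\dot Kb$. Here $\dot Kb$ is a multiple of $\mathbf e_1$. By (21), $c\equiv0$, and hence $\dot Kb\equiv0$. As $b$ is arbitrary, $\dot K\equiv0$. Then $U''$ is constant on an interval, so $U$ is quadratic by analyticity. This contradiction proves $\Gamma(E)>0$.

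Finally, if $\lambda_nM(0)<U''(0)$, then $K(0)>0$. Along $\dot\zeta=GK(0)\zeta$, the derivative of $\zeta^TK(0)\zeta$ is $-2c^TRc$, where $c=K(0)\zeta$. LaSalle's principle and the argument for (21) show that $GK(0)$ is Hurwitz. Exponential stability persists under uniformly small perturbations of $K(0)$. ∎

**Theorem 5.** Consider identical plants (19) under the protocol (8), with Assumptions II and III and any noise covariance $\Sigma>0$. Start all plants at one state whose energy $E_0$ is a stable level, with $z(0)=0$. Suppose the solution of

$$\frac{dE}{d\tau}=-\Gamma(E),\qquad E(0)=E_0,\tag{22}$$

which is strictly decreasing, remains in $\mathcal I$ for $0\le\tau\le T$. Then, with $\bar x=\frac1n\sum_ix_i$,
$$\sup_{0\le t\le T/\theta}\Big(|V(\bar x(t))-E(\theta t)|+\max_i|x_i(t)-\bar x(t)|\Big)\to0$$
in probability as $\theta\to0$.

*Proof.* We use the perturbed test function method (Kushner, 1984). Solutions exist for all time, since (17) holds with a different constant. Put
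$$\zeta_k=\Big(\sum_i(a_k)_ix_i,\ \sum_e(b_k)_ez_e\Big),\qquad\zeta=(\zeta_2,\dots,\zeta_n).$$
Choose a compact interval $\mathcal I_0\subset\mathcal I$ whose interior contains $E([0,T])$. While $V(\bar x)\in\mathcal I_0$ and $|\zeta|\le1$, Taylor expansion gives, uniformly,

$$\begin{aligned}\dot{\bar x}&=J\nabla V(\bar x)+O(|\zeta|^2),\\ d\zeta_k&=\big[GK_k(\bar x)\zeta_k+O(|\zeta|^2)\big]dt+\sqrt\theta\,d\tilde w_k,\\ \tfrac d{dt}V(\bar x)&=-\tfrac1{2n}\sum_k\zeta_k^T(DK_k)(\bar x)\zeta_k+O(|\zeta|^3).\end{aligned}\tag{23}$$

Here $\tilde w_k$ is a Wiener process with covariance $2\sigma_kR$.

On $V^{-1}(\mathcal I)$, define symmetric matrix functions $S_k$ and $L_k$ by
$$DS_k+K_kG^TS_k+S_kGK_k=-I,$$
$$DL_k+K_kG^TL_k+L_kGK_k=\tfrac1{2n}DK_k.$$
Integration over one period reduces each equation to a discrete Lyapunov equation, with smooth coefficients and a stable monodromy matrix. So the solutions exist and are smooth, and $S_k>0$.

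Let $g=2\sum_k\sigma_k\operatorname{tr}(RL_k)$. Along a free orbit,
$$\tfrac d{dt}\operatorname{tr}(L_kP_k)=\tfrac1{2n}\operatorname{tr}(\dot K_kP_k)+2\operatorname{tr}(RL_k).$$
Hence $\langle g\rangle_E=-\Gamma(E)$, and in particular $\Gamma$ is smooth. With $\phi_t$ the free flow and $T_x$ the period through $x$, the smooth function
$$\gamma(x)=-\frac1{T_x}\int_0^{T_x}t\,\big[g(\phi_t(x))+\Gamma(V(x))\big]dt$$
satisfies $D\gamma=-g-\Gamma(V)$. Define
$$\tilde E=V(\bar x)+\sum_k\zeta_k^TL_k(\bar x)\zeta_k+\theta\gamma(\bar x).$$
Itô's formula and (23) give

$$d\tilde E=\big[-\theta\Gamma(V(\bar x))+O(|\zeta|^3+\theta|\zeta|^2)\big]dt+O(\sqrt\theta\,|\zeta|)\,dw.\tag{24}$$

To bound the errors, let $\varrho=\big(\sum_k\zeta_k^TS_k(\bar x)\zeta_k\big)^2$, which is comparable to $|\zeta|^4$. There is $r_0\in(0,1]$ such that, for $|\zeta|\le r_0$, the drift of $\varrho$ is at most $-c|\zeta|^4+c'\theta^2$. The positive constants $c,c'$ do not depend on $\theta$.

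Let $t_*$ be the first time at which $t=T/\theta$, or $|\zeta|=r_0$, or $V(\bar x)$ reaches the boundary of $\mathcal I_0$. Stopped at $t_*$, the process $\varrho+c'\theta^2(T/\theta-t)$ is a nonnegative supermartingale with initial value $O(\theta)$. Hence $\sup_{t\le t_*}|\zeta|\to0$ in probability. The drift bound also gives $\mathbb E\int_0^{t_*}|\zeta|^4dt=O(\theta)$. By Hölder's inequality,
$$\mathbb E\int_0^{t_*}|\zeta|^3dt=O(\sqrt\theta),\qquad\theta\,\mathbb E\int_0^{t_*}|\zeta|^2dt=O(\theta).$$
These estimates, Doob's inequality and (24) imply
$$\sup_{t\le t_*}\Big|V(\bar x(t))-E_0+\theta\int_0^t\Gamma(V(\bar x(s)))\,ds\Big|\to0$$
in probability. By Gronwall's inequality, $\sup_{t\le t_*}|V(\bar x(t))-E(\theta t)|\to0$ in probability. It follows that $t_*=T/\theta$ with probability tending to one. Since $|x_i-\bar x|\le|\zeta|$, the proof is complete. ∎

## 5. Example

We return to the four pendulums of Shi et al. (2021). They have the form (19) with
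$$m_0=0.25,\qquad U(y)=2.5y^2+4.9(1-\cos y).$$
Their graph is a triangle with one pendant node, and its Laplacian eigenvalues are $0,1,3,4$. The controller is $M(s)=10/(s+10)$, which satisfies Assumption II with $N=1/5$. Independent white measurement noises of intensity $\sigma^2$ on the links correspond to $\theta=5\sigma^2$.

Since $U(y)\ge2.5y^2$ and $\lambda_4M(0)=4<5$, equation (9) bounds $W$ below by a positive definite quadratic form. Hence Theorem 3 ii) applies. The pendulum is completely nonlinear, so $y_*=0$. For every $\sigma>0$ and every initial state, the law of the four angles converges to the one with density proportional to
$$\exp\Big(-\frac1{5\sigma^2}\Big[\sum_{i=1}^4U(y_i)-\tfrac12y^T\mathcal L_4y\Big]\Big).$$
As $U''(0)=9.9$, Laplace's method gives
$$\lim_{T\to\infty}\frac1T\int_0^T|y|^2dt=5\sigma^2\Big(\frac1{9.9}+\frac1{8.9}+\frac1{6.9}+\frac1{5.9}\Big)+o(\sigma^2),$$
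whose leading term is about $2.64\,\sigma^2$.

The sustained common swing of the noise-free network is therefore a transient for every $\sigma>0$. By Lemma 4, all sufficiently small energy levels are stable. On these levels, Theorem 5 shows that the energy of the swing decreases according to (22), over times of order $\sigma^{-2}$.

Now replace $\sin y$ by $y$ in the plant equations. The plant is then its own linear part, and the average of the four angles oscillates forever with its initial amplitude. A linearised model thus predicts the wrong long-time behaviour, at every noise level.

## 6. Conclusion

Every analytic minimal Hamiltonian NI plant with a radially unbounded storage function is the parallel connection of a maximal linear part and a nonlinear remainder. In a network of at least three such plants, under Assumptions II and III and the noise model (8), the common linear modes are the only part of the initial state that is remembered. Their free response is the consensus trajectory under weak noise when the closed-loop storage function is positive definite. Consensus under weak noise fails when that function takes a negative value.

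Plants with internal damping and controllers with finite zeros are not covered. Unequal link intensities and the rate of decay have been treated only for identical plants with one degree of freedom, on stable energy levels.
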